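# The smoothing property of the Kaczmarz Extended algorithm: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of C. Popa's smoothing property of the Kaczmarz Extended algorithm, with the original constants, for least squares problems whose matrix has no zero row or column. The matrix may have any shape and rank. We attach one nonnegative number to each projection and show that these numbers control both the decrease of the error and the initial residual. The resulting inequality also contains the Brandt–Popa smoothing property of the classical Kaczmarz algorithm for consistent systems. The argument extends to a relaxation parameter $0<\omega\le1$, and we give counterexamples to the same estimates on the full range $0<\omega<2$.

**MS Classification:** 65F10, 65F20, 65N55

**Key words and phrases:** algebraic multigrid, smoothing property, Kaczmarz relaxation, Kaczmarz Extended algorithm, least squares problems.

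## 1 Introduction

The Algebraic Multigrid theory of A. Brandt [1] and of J. Ruge and K. Stüben [7] asks that a relaxation sweep reduce the error substantially whenever the residual is large. If $e,\bar e$ are the errors before and after the sweep and $r$ is the residual before it, the requirement is the following, in suitable norms.

**Smoothing property:** for some constant $\sigma>0$,

$$\|\bar e\|^2\le\|e\|^2-\sigma\|r\|_*^2. \tag{1}$$

Brandt proved (1), with an explicit constant, for Kaczmarz relaxation on invertible systems. C. Popa extended it to consistent rectangular systems [5, Theorem 6]. For inconsistent systems he showed that his Kaczmarz Extended (KE) algorithm [4] satisfies (1) with half of that constant, up to a term measuring the remaining error in the right hand side [5, Theorem 8]. This last theorem is our main subject. (See also [6]; all theorem numbers and comparisons below refer to [5].)

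The proof in [5] follows the residual vector through the sweep and assembles the resulting recursions into a triangular system. It then rescales this system and estimates the spectral norms of two matrices, one acting on the intermediate residuals and the other on the error in the right hand side. The consistent case has its own proof and does not follow from the inconsistent one [5, Remark 5].

Our observation is that the two contributions need not be separated. We replace each step by a detour through the hyperplane of the exact equation, and keep only the length of the detour. This removes the residual recursions, the auxiliary matrices and their norms. One application of the Cauchy–Schwarz inequality then gives both theorems.

Section 2 contains the definitions and describes what we take from earlier work. In section 3 we prove an inequality for one Kaczmarz sweep with an arbitrary right hand side, and read off the consistent case. In section 4 we read off the theorem on KE. Section 5, which is not needed for these results, deals with relaxation parameters.

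## 2 Definitions and earlier results

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $A$ is a real $m\times n$ matrix with nonzero rows $A_1,\dots,A_m$, regarded as vectors in $\mathbb R^n$. We write $R(A)$ for its range and $P_{R(A)}$ for the orthogonal projection onto it. Put

$$g_{ij}=|\langle A_i,A_j\rangle|,\qquad \tilde D=\operatorname{diag}(1/g_{11},\dots,1/g_{mm}),$$

and

$$p=\max_i\frac1{g_{ii}}\sum_{j\le i}g_{ij},\qquad q=\max_j\frac1{g_{jj}}\sum_{i\ge j}g_{ij},\qquad \tilde\gamma_0=\frac1{pq}. \tag{2}$$

In the notation of [5, (23)–(25)], $p=1+\tilde\gamma_-(A)$ and $q=1+\tilde\gamma_+(A)$. Thus $\tilde D$ and $\tilde\gamma_0$ are exactly the quantities used there.

**Kaczmarz sweep.** For $x\in\mathbb R^n$ and $c\in\mathbb R^m$, define $\bar x=K(c;x)$ by

$$\begin{cases}x^{(0)}=x,\\[2pt] x^{(j)}=x^{(j-1)}-\dfrac{\langle x^{(j-1)},A_j\rangle-c_j}{\|A_j\|^2}\,A_j,\quad j=1,\dots,m,\\[2pt] \bar x=x^{(m)}.\end{cases} \tag{3}$$

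No earlier theorem on (3) is used below, but three ideas are borrowed.

- Comparing both the decrease of the error and the initial residual with the residuals met during the sweep is Brandt's approach [1], also followed in [5]. For consistent systems of any rank, the underlying identities also appear in Yu and Diakonikolas [9, Lemma 1].
- Splitting a perturbed step at the exact hyperplane and applying Pythagoras' theorem is how Needell [2] analyses a single randomized step. Petra and Popa [3] use this splitting for extended algorithms.
- The weighted Cauchy–Schwarz estimate (8) below is the usual proof of Schur's test [8].

What we add is the use of the combined length of the two pieces of a step as the only variable for the whole sweep, and the inequality (5) that results.

## 3 Smoothing property of a Kaczmarz sweep with arbitrary right hand side

Let $x,s\in\mathbb R^n$ and $c\in\mathbb R^m$ be arbitrary, and let $\bar x=K(c;x)$. We measure errors from the point $s$ and set

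$$e=x-s,\qquad \bar e=\bar x-s,\qquad r=Ae,\qquad z=As-c. \tag{4}$$

**Theorem 1** *If $A$ has no zero row, then for every $0<\varepsilon\le1$ the vectors (4) satisfy*

$$\|\bar e\|^2\le\|e\|^2-(1-\varepsilon)\,\tilde\gamma_0\,\|\tilde D^{\frac12}r\|^2+\frac1\varepsilon\,\|\tilde D^{\frac12}z\|^2. \tag{5}$$

**Proof. Step 1.** Let $e^j=x^{(j)}-s$. The vectors $e^{j-1}$ and $e^j$ differ by a multiple of $A_j$, so they have the same component $h^j$ orthogonal to $A_j$. Write

$$e^{j-1}=h^j+u_jA_j,\qquad e^j=h^j+v_jA_j,\qquad w_j=|u_j|+|v_j|. \tag{6}$$

Since $\langle x^{(j)},A_j\rangle=c_j$, we have $g_{jj}v_j=-z_j$. Pythagoras' theorem and the identity $u_j^2-v_j^2=w_j(w_j-2|v_j|)$ give

$$\|e^{j-1}\|^2-\|e^j\|^2=g_{jj}w_j^2-2w_j|z_j|\ \ge\ (1-\varepsilon)\,g_{jj}w_j^2-\frac{z_j^2}{\varepsilon g_{jj}}, \tag{7}$$

where the last step is the inequality of arithmetic and geometric means.

**Step 2.** By (6), $e=h^i+u_iA_i+\sum_{j<i}(u_j-v_j)A_j$. Taking the scalar product with $A_i$ yields $|r_i|\le\sum_{j\le i}g_{ij}w_j$. Hence, by the Cauchy–Schwarz inequality and (2),

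$$\|\tilde D^{\frac12}r\|^2\le\sum_i\Big(\sum_{j\le i}\frac{g_{ij}}{g_{ii}}\Big)\Big(\sum_{j\le i}g_{ij}w_j^2\Big)\le p\sum_jw_j^2\sum_{i\ge j}g_{ij}\le pq\sum_jg_{jj}w_j^2. \tag{8}$$

Summing (7) over $j$ and inserting (8) gives (5). ∎

**Corollary 1** ([1] for invertible $A$; [5, Theorem 6]) *If $A$ has no zero row and $As=b$, then for every $x$ the sweep $\bar x=K(b;x)$ satisfies*

$$\|\bar e\|^2\le\|e\|^2-\tilde\gamma_0\,\|\tilde D^{\frac12}r\|^2. \tag{9}$$

**Proof.** Here $z=0$. Let $\varepsilon\to0$ in (5). ∎

**Remark 1** The number $w_j\|A_j\|$ is the length of the detour $x^{(j-1)}\to s+h^j\to x^{(j)}$. For $z=0$ the detour is the step itself, and the proof becomes the classical argument written without matrices. We claim no new idea in that case. The simplification is that the same few lines now cover every $z$.

**Remark 2** The weights in (8) matter when the rows have different lengths. The triangular matrix relating the scaled residuals in [5, (55)] should have the entries $\langle A_i,A_j\rangle/(\|A_i\|\|A_j\|)$, $j\le i$. Its maximal absolute row and column sums, which are used there, need not be $p$ and $q$. For example, if the rows of $A$ are $(1,1,1,1)$ followed by the four coordinate vectors, these sums give the constant $2/9$, whereas $\tilde\gamma_0=1/4$. Estimate (8) gives the stated constant $\tilde\gamma_0$ for every scaling of the rows.

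## 4 Smoothing property of the Kaczmarz Extended algorithm

We now take any $b\in\mathbb R^m$ and consider the problem of minimizing $\|Ax-b\|$. Its solutions are the vectors $s$ with $As=b_A$, where $b_A=P_{R(A)}b$. As in [5], the columns $A^1,\dots,A^n$ are also assumed to be nonzero. Put

$$\phi_j(y)=y-\frac{\langle y,A^j\rangle}{\|A^j\|^2}A^j,\qquad \Phi=\phi_1\circ\dots\circ\phi_n. \tag{10}$$

**KE relaxation.** Starting from $x^0\in\mathbb R^n$ and $y^0=b$, compute

$$y^{k+1}=\Phi(y^k),\qquad x^{k+1}=K(b-y^{k+1};x^k),\qquad k\ge0. \tag{11}$$

For a least squares solution $s$ and an index $k\ge0$, set

$$e=x^k-s,\qquad \bar e=x^{k+1}-s,\qquad r=Ax^k-b_A,\qquad \tilde y=\Phi(P_{R(A)}y^k). \tag{12}$$

These are the quantities of [5], where $s$ is the least squares solution nearest to $x^0$.

**Theorem 2** ([5, Theorem 8]) *If $A$ has no zero row or column, then for all $b$, $x^0$, $k$ and every least squares solution $s$,*

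$$\|\bar e\|^2\le\|e\|^2-\frac{\tilde\gamma_0}{2}\,\|\tilde D^{\frac12}r\|^2+2\,\|\tilde D^{\frac12}\tilde y\|^2. \tag{13}$$

**Proof.** Each $\phi_j$ is linear, maps $R(A)$ into itself, and fixes the vector $b-b_A\perp R(A)$. So $y^k=(b-b_A)+\Phi^k(b_A)$ and $\tilde y=\Phi^{k+1}(b_A)$. The sweep in (11) therefore has right hand side $c=b_A-\tilde y$, which means that $z=\tilde y$. Apply Theorem 1 with $\varepsilon=\frac12$. ∎

## 5 Some considerations about relaxation parameters

The $\omega$-sweep is (3) with each correction multiplied by $\omega$. We keep the notation (4) and put $\tilde\delta_0=\omega(2-\omega)\tilde\gamma_0$.

**Proposition 1** *If $A$ has no zero row and $0<\omega\le1$, the $\omega$-sweep satisfies*

$$\|\bar e\|^2\le\|e\|^2-\tilde\delta_0\,\|\tilde D^{\frac12}r\|^2\qquad\text{if }z=0, \tag{14}$$

$$\|\bar e\|^2\le\|e\|^2-\frac{\tilde\delta_0}2\,\|\tilde D^{\frac12}r\|^2+2\,\|\tilde D^{\frac12}z\|^2\qquad\text{for every }z. \tag{15}$$

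**Proof.** Define $u_j,v_j$ as in (6) and let $t_j=z_j/g_{jj}$, so that $v_j=(1-\omega)u_j-\omega t_j$. This time take $w_j=|u_j|+|t_j|$. Then $|u_j|\le w_j$ and $|u_j-v_j|\le w_j$. Step 2 used nothing else about $w_j$, so (8) holds. We also still have

$$\|e\|^2-\|\bar e\|^2=\sum_jg_{jj}(u_j^2-v_j^2).$$

If $z=0$, then $u_j^2-v_j^2=\omega(2-\omega)w_j^2$, and (14) follows from (8). In general, convexity gives $v_j^2\le(1-\omega)u_j^2+\omega t_j^2$, so

$$u_j^2-v_j^2+2t_j^2\ge\omega u_j^2+(2-\omega)t_j^2=\tfrac12\omega(2-\omega)w_j^2+\tfrac12\big(\omega|u_j|-(2-\omega)|t_j|\big)^2.$$

Dropping the last square, multiplying by $g_{jj}$, summing and using (8), we obtain (15). ∎

Inequality (14) is [5, Theorem 7] for $0<\omega\le1$. The proof that $z=\tilde y$ in Theorem 2 is unchanged if the corrections in (10) are multiplied by a parameter $\alpha$. Hence (15) gives [5, Theorem 9] in the same range of $\omega$, with $\tilde y(\alpha)$ understood as in (12). Neither statement extends to all of $0<\omega<2$.

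### 5.1 An example where (14) fails, for each $1<\omega<2$

Let $f_1,\dots,f_{m+1}$ be the coordinate vectors of $\mathbb R^{m+1}$, with $m\ge2$. Take $A_i=f_i+f_{i+1}$, $c=0$ and $s=0$. Then $p=q=3/2$, so $\tilde\delta_0=\frac49\omega(2-\omega)$.

The rows are independent, so there is an $x\in R(A^T)$ with $r=(2,2+\omega,\dots,2+\omega)^T$. From $r_1=2u_1$ and $r_i=2u_i+\omega u_{i-1}$ for $i\ge2$, we get $u_i=1$ for all $i$. Therefore, as $m\to\infty$,

$$\frac{\|e\|^2-\|\bar e\|^2}{\|\tilde D^{\frac12}r\|^2}=\frac{2m\,\omega(2-\omega)}{2+\frac12(m-1)(2+\omega)^2}\longrightarrow\frac{4\,\omega(2-\omega)}{(2+\omega)^2}.$$

The limit is smaller than $\tilde\delta_0$ for $1<\omega<2$. For $\omega=1$ it equals $\tilde\gamma_0$, so (9) is asymptotically sharp on this family.

### 5.2 An example where (15) fails, for each $\sqrt2<\omega<2$

Take $m=n=1$, $A=b=x^0=1$ and $\alpha=\frac12$ in the relaxed KE algorithm. In the first iteration $e=r=0$, $z=\tilde y=\frac12$ and $\bar e=-\omega/2$. Thus (15) would require $\omega^2\le2$. We make no claim about (15) for $1<\omega\le\sqrt2$.
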